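# Optimal Localization from Connectivity under Adversarial Deployment and Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a wireless network in the unit cube of dimension $d\ge2$ can be localized from connectivity alone, when neither the deployment nor the detection failures are homogeneous. Half of the $n$ nodes are placed uniformly at random, and an adversary places the rest. A pair within the radio range $R$ is detected with probability $\alpha$, and the adversary may reveal any further pairs within range. Let $k=\alpha nR^d$ and $R_0=(\log n/(\alpha^2n))^{1/d}$. We give a polynomial-time algorithm that locates every node to within $O(1/k+R_0)$, and we prove that no algorithm has average error $o(1/k)$. For fixed $\alpha$, the minimax error is therefore $\Theta(1/k)$ for all $k$ between a constant multiple of $\log n$ and $(n/\log n)^{1/d}$. A distributed version with $d+1$ anchors also attains error $O(1/k)$. The centralized algorithm has a guarantee with no randomness at all: from the disc graph of any $\varepsilon$-dense configuration, it recovers all positions to within $O((\varepsilon/R)^{2d/(d+1)}+\varepsilon)$. The shortest-path rate $\varepsilon/R$, which is optimal on the line, is thus suboptimal in every higher dimension.

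## I. Introduction

This paper concerns range-free localization, the task of recovering the positions of wireless devices from the list of pairs that hear each other. It needs no ranging hardware, which makes it attractive for large networks of cheap sensors.

Karbasi and Oh [1] proved guarantees for two standard algorithms, the centralized MDS-MAP [2] and the distributed Hop-TERRAIN [3]. Suppose that $n$ nodes are uniform in the unit cube, and that pairs within range $R$ are detected with probability at least a constant $\alpha$. Then both algorithms have error $O(R_0/R+R)$, where $R_0\asymp(\log n/n)^{1/d}$ is the range at which the network becomes connected. Karbasi and Oh ask how large the range must be for a prescribed accuracy, and they note that the fundamental limits of localization were unknown.

Their argument is more robust than their model requires. It rests on hop counts, and adding nodes or in-range edges can only bring a hop-count estimate closer to the true distance. The estimate therefore survives clusters of extra sensors, and link quality that varies with place and direction. The more accurate methods found since then rely on homogeneity. We determine the best accuracy that is robust in this sense.

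More precisely, we let an adversary place half of the nodes and add arbitrary in-range edges. Let $k=\alpha nR^d$, which is the order of the guaranteed average degree. Our first result is a polynomial-time algorithm whose output satisfies, after a rigid motion,
$$\max_i|\hat x_i-x_i|\le C\,(1/k+R_0).$$
Our second result is that no algorithm has average error below $c/k$. In the regime $R=CR_0$ studied in [1], the bound of [1] is a constant, while the true robust rate is $\Theta(1/\log n)$.

We then show that a distributed algorithm attains the rate $1/k$. Finally, we remove randomness altogether. For every configuration that comes within $\varepsilon$ of each point of the cube, the disc graph determines the positions to within $O((\varepsilon/R)^{2d/(d+1)}+\varepsilon)$, and our algorithm finds them.

## II. Related work

For arbitrary $\varepsilon$-dense configurations, the closest result is that of Arias-Castro, Channarond, Pelletier and Verzelen [4]. They show that hop counts estimate distances to within $O(\varepsilon/R+R)$, and they prove a minimax lower bound of order $\varepsilon/R$ in dimension one. Theorem 5.4 shows that this lower bound does not extend to $d\ge2$.

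For uniform points in the square, Díaz, McDiarmid and Mitsche [5] obtained error $(1+o(1))R$ for large ranges. Dani, Díaz, Hayes and Moore [6] improved this to $O(k^{-2/3}+\sqrt{\log n/n})$ for polynomially large $k$, with extensions to higher dimensions and to independent edge deletions. They combine hop counts with counts of common neighbours, which requires a uniform density. In the plane, Theorem 5.1 replaces $k^{-2/3}$ by $k^{-1}$ in a much larger model. Theorem 5.4 gives their rate, up to a logarithm, from the covering radius alone.

Other work exploits homogeneity in different ways. At constant degree, Dubin, Gorski and Michelen [7] show that the rescaled hop metric converges, and Armstrong and Venkatraman [8] obtain optimal rates for Laplacian eigenvectors. Huang, Jiradilok and Mossel [9] denoise distances when the edge probability is a regular function of distance. Javanmard and Montanari [10] treat noisy range measurements. We make no claim of optimality for exactly homogeneous networks.

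Our model follows the semi-random models of Feige and Kilian [11]. Moitra, Perry and Wein [12] showed that seemingly helpful changes can make community detection harder.

Several of our ingredients have predecessors:

- Edges were used as convex constraints by Doherty, Pister and El Ghaoui [13]. Their connection with shortest paths appears in [14].
- Assembling local maps goes back to Shang and Ruml [15].
- Our lower bound adapts the particle-by-particle shift that Richthammer [16] built for hard discs.
- Lemma 6.5 is a nonlocal Korn inequality (compare [17]). Its equality case is an infinitesimal form of the Beckman–Quarles theorem [18].
- The exponent $2d/(d+1)$ comes from the Fourier estimate behind Falconer's distance theorem [19].

Section III defines the model and Section IV the algorithms. Section V states the results, Section VI proves them, and Section VII concludes.

## III. Model definition

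Fix $d\ge2$. The nodes $V=\{1,\dots,n\}$ have positions $x_i$ in $\Omega=[0,1]^d$. Write $d_{ij}=|x_i-x_j|$, $D_{ij}=d_{ij}^2$ and $e_{ij}=(x_j-x_i)/d_{ij}$. We observe a graph $G=(V,E)$, and $h_{ij}$ denotes its hop distance.

**Semi-random model.** A network with parameters $(n,R,\alpha)$ is generated as follows.

1. An adversary selects $\lfloor n/2\rfloor$ nodes, called the *core*. They are then placed independently and uniformly in $\Omega$. Independently, every unordered pair of nodes receives a coin $\xi_{ij}\sim\mathrm{Bernoulli}(\alpha)$.
2. Having seen all this, the adversary places the other nodes anywhere in $\Omega$.
3. The adversary chooses any edge set with
$$\{ij:\ d_{ij}\le R,\ \xi_{ij}=1\}\subseteq E\subseteq\{ij:\ d_{ij}\le R\}.$$

The algorithm knows $d$ and $R$, but not the core. The model contains that of [1], for every detection function that is at least $\alpha$ on $[0,R]$. We put
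$$k=\alpha nR^d,\qquad R_0=\Big(\frac{\log n}{\alpha^2n}\Big)^{1/d}.$$
When *anchors* are used, they are $d+1$ additional nodes, known to lie at the origin and at the unit coordinate vectors. They receive coins and edges by the same rules.

**Deterministic model.** The positions are arbitrary, except that every point of $\Omega$ is within $\varepsilon$ of a node. We call such a configuration *$\varepsilon$-dense*. The graph is the disc graph, $E=\{ij:d_{ij}\le R\}$.

**Errors and notation.** With minima over rigid motions $g$, including reflections, let
$$\mathrm{err}_\infty=\min_g\max_i|g(\hat x_i)-x_i|,\qquad \mathrm{err}_1=\min_g\frac1n\sum_i|g(\hat x_i)-x_i|.$$
The error $d_{\rm inv}$ of [1] is $O(\mathrm{err}_\infty)$ whenever $\mathrm{err}_\infty\le1$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. We write $\mathbb S$ for the unit sphere, $de$ for its uniform probability measure, and $|A|$ for the volume of a set $A$.

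## IV. Algorithms

### A. Centralized positioning algorithm: Stretch-MAP

The algorithm takes a node $a$ and a radius $\rho\le\sqrt d$, and maps the nodes within distance $\rho$ of $a$. The centralized algorithm is the case $\rho=\sqrt d$, with any $a$.

**Lateration.** Given estimated squared distances $\widehat D$, choose nodes $i_0,\dots,i_d$ that maximize the determinant of the $d\times d$ matrix
$$\widehat M_{pq}=\tfrac12\big(\widehat D_{i_0i_p}+\widehat D_{i_0i_q}-\widehat D_{i_pi_q}\big).$$
Return $\hat x_i=\widehat M^{-1/2}\hat b_i$, where $(\hat b_i)_p=\frac12(\widehat D_{i_0i_p}+\widehat D_{i_0i}-\widehat D_{i_pi})$.

On exact input this gives a congruent copy of the configuration. Suppose that the points lie in a ball of radius 3, and that some $d+1$ of them span a simplex of volume at least $c$. If $\widehat D$ is close to $D$, the true Gram matrix of the chosen simplex has bounded entries and determinant bounded below. The formula is then Lipschitz in its input. Hence, for some $C_0\ge1$,
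$$\max_{i,j}|\widehat D_{ij}-D_{ij}|\le w\le1/C_0\quad\Longrightarrow\quad \mathrm{err}_\infty\le C_0w.\tag{1}$$

**Algorithm Stretch-MAP$(a,\rho)$.** Measure all lengths, including $R$, in units of $\rho$. Let $w_t=2^{-t}/(300C_0^2)$.

1. Set $V_0=\{i:Rh_{ai}\le3\}$, $\widehat D^0_{ij}=(Rh_{ij})^2$ and $s_0=4$.
2. For $t=0,1,\dots,\lceil\log_2n\rceil$:
   - Apply lateration to $\widehat D^t$ on $V_t$, obtaining $\hat x$.
   - Let $\mathcal F_t$ be the set of $y:V_t\to\mathbb R^d$ with $|y_i-y_j|\le R$ on all edges and $|y_i-\hat x_i|\le2C_0w_t$ for all $i$.
   - Set $V_{t+1}=\{i\in V_t:\widehat D^t_{ai}\le s_t-2w_t\}$ and $s_{t+1}=s_t-3w_t$.
   - For $i,j\in V_{t+1}$, compute
   $$\widehat D^{t+1}_{ij}=\max_{y\in\mathcal F_t}\ 2\langle y_i-y_j,\hat x_i-\hat x_j\rangle-|\hat x_i-\hat x_j|^2.\tag{2}$$
   - If $\mathcal F_t$ is empty, or some entry has changed by more than $2w_t$, reject this round and stop.
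3. Apply lateration to the last accepted matrix.

Each maximization is a second-order cone program. The algorithm does not use $\alpha$ or $\varepsilon$.

### B. Distributed positioning algorithm: Stretch-TERRAIN

Here anchors are present, and $n$ and $\alpha$ are known. Let $\rho=\max(R\log^9n,\ kR_0)$ and $\Delta=C\rho/k$.

1. Each node $a$ collects the subgraph within $6\rho/R$ hops, which suffices to run Stretch-MAP$(a,\rho)$.
2. It creates a virtual link of length $|\hat x_a-\hat x_j|+2\Delta$ to each node $j$ in its map.
3. The anchors $0,\dots,d$ flood the network, and each node $i$ learns its shortest-path distances $\hat d_{i0},\dots,\hat d_{id}$ over the virtual links.
4. Node $i$ outputs the coordinates $\hat x_{i,l}=(1+\hat d_{i0}^2-\hat d_{il}^2)/2$ for $l=1,\dots,d$.

### C. Constrained stretch versus shortest path

Among all embeddings whose edges have length at most $R$, the largest possible value of $|y_i-y_j|$ is exactly $Rh_{ij}$. It is attained by collapsing the network onto a line. So (2) is a shortest-path estimate in which the network is not allowed to collapse.

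A short path needs edges that are both nearly of full length and nearly parallel. Once collapse is forbidden, nearly full-length edges in all directions resist stretching. A typical node has such an edge with slack of order $R/k$, and this is the source of the rate $1/k$.

## V. Main results

### A. Stretch-MAP in the semi-random model

**Theorem 5.1.** *Suppose $CR_0\le R\le c$. With probability at least $1-n^{-4}$, whatever the adversary does, Stretch-MAP returns in polynomial time positions with*
$$\mathrm{err}_\infty\le C\Big(\frac1k+R_0\Big).$$

Up to the constant, $R\ge CR_0$ is the hypothesis used in [1].

**Theorem 5.2.** *Suppose $R\le c$ and $k\ge1$. For every estimator, with or without anchors, there is an adversary for which $\mathrm{err}_1\ge c/k$ with probability at least $1/3$.*

When $CR_0\le R\le c$ and $k\le1/R_0$, the minimax error is therefore $\Theta(1/k)$, both on average and for the worst node. In this range, accuracy $w$ is possible exactly when $R$ is at least of order $(\alpha nw)^{-1/d}$.

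### B. Stretch-TERRAIN

**Theorem 5.3.** *Suppose $CR_0\le R\le\log^{-9}n$, $k\le1/R_0$ and $n\ge C$. With probability at least $1-n^{-4}$, whatever the adversary does, Stretch-TERRAIN gives $|\hat x_i-x_i|\le C/k$ for every node. Apart from the $d+1$ floods, a node uses only its neighbourhood of $O(k+\log^9n)$ hops.*

### C. Stretch-MAP in the deterministic model

**Theorem 5.4.** *Suppose $C\varepsilon\le R\le c$. From the disc graph of any $\varepsilon$-dense configuration, Stretch-MAP returns in polynomial time positions with*
$$\mathrm{err}_\infty\le C\Big(\big(\varepsilon/R\big)^{2d/(d+1)}+\varepsilon\Big).$$

**Remark 5.5.** The exponent cannot exceed 2. Take a cubic lattice of spacing $\gamma\asymp\varepsilon$ with $R^2/\gamma^2-1/2\in\mathbb Z$. All its distances differ from $R$ by at least $c\gamma^2/R$. So a displacement field with Lipschitz constant $c(\varepsilon/R)^2$ leaves the graph unchanged.

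## VI. Proof of the Main Theorems

### A. Two deterministic conditions

The upper bounds follow from two properties of the network. Both are preserved when in-range edges are added.

**Covering.** The network is *$\varepsilon$-covering* if the following holds for all $z\in\Omega$ and all nodes $i,j$, possibly equal. Some node $l$ with $|x_l-z|\le\varepsilon$ is equal or adjacent to each of $i,j$ that is within distance $R$ of it.

Suppose $p_0=x_i,p_1,\dots,p_m=x_j$ are points of $\Omega$, with $m\ge2$ and steps of length at most $R-2\varepsilon$. Choosing nodes one at a time gives a walk from $i$ to $j$ whose $q$-th node is within $\varepsilon$ of $p_q$, with consecutive nodes equal or adjacent. We say that the walk *follows* the points. In particular,
$$d_{ij}\le Rh_{ij}\le\frac{d_{ij}}{1-2\varepsilon/R}+2R.\tag{3}$$

**Tautness.** The second property says that edges of nearly full length are well mixed. To state it, measure lengths in units of $R$.

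Partition space into grid cubes $Q$ of diameter $1/4$, with centres $c_Q$. Let $Q^+$ be the union of the grid cubes that meet $B(c_Q,2)$. Let $\pi:\Omega\to V$ be a measurable map, which assigns a nearby node to each point.

Let $\theta$ be a power of $1/2$ that is at most a small constant $\theta_0(d)$. For $\nu\in\mathbb S$, let $\sigma_\nu$ be the probability measure on $\mathbb S$ with density proportional to $\chi(|e-\nu|^2/\theta^2)$. Here $\chi\ge0$ is a fixed smooth function with $\chi(0)>0$ that vanishes on $[1,\infty)$. The average of $\sigma_\nu$ over $\nu$ is the uniform measure.

An ordered pair $(i,j)$ is a *$(\tau,\nu)$-edge* if it is an edge, $d_{ij}\ge1-\tau$, and $|e_{ij}-\nu|\le2\theta$. Suppose $Q^+\subset\Omega$, $S\subseteq\pi(Q)$ and $W\subseteq\pi(Q^+)$. The pair $(S,W)$ is *$(\tau,\nu)$-closed* if every $(\tau,\nu)$-edge from $S$ to $\pi(Q^+)$ ends in $W$. With $\widetilde S=Q\cap\pi^{-1}(S)$ and $\widetilde W=Q^+\cap\pi^{-1}(W)$, define
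$$\beta_{Q,\nu}(\tau)=\max_{(S,W)\text{ closed}}\Big\{\int_{\widetilde S}\sigma_\nu\{e:z+e\notin\widetilde W\}\,dz-\theta|\widetilde S|-\theta|\widetilde W|\Big\}.\tag{4}$$
This lies in $[0,1]$ and is non-increasing in $\tau$. The *defect* of $Q$ is
$$\Gamma_Q(\theta)=\int_{\mathbb S}\int_0^1\beta_{Q,\nu}(\tau)\,d\tau\,d\nu$$
if $|x_{\pi z}-z|\le\theta$ throughout $Q^+$, and $\Gamma_Q(\theta)=1$ otherwise.

Let $K_a(r)=\Omega\cap B(x_a,r)$ and $L=\rho/R$. The network is *$(c,\delta)$-taut around $a$* if some $\pi$ with $|x_{\pi z}-z|\le cR$ everywhere satisfies
$$\sum_{Q:\ Q^+\subset K_a(2\rho)}\Gamma_Q(\theta)^{2d}\le L^d\,(\theta^{-A}\delta)^{2d}\qquad\text{for all }\theta.\tag{5}$$
The exponent $A=A(d)$ is fixed by the proofs of Lemmas 6.2 and 6.3.

**Proposition 6.1.** *Suppose that $\varepsilon\le cR$ and $R\le c\rho$, and that the network is $\varepsilon$-covering and $(c,\delta)$-taut around $a$. Then Stretch-MAP$(a,\rho)$ returns in polynomial time a map that contains all nodes of $K_a(\rho)$ and has $\mathrm{err}_\infty\le C(\delta\rho+\varepsilon)$.*

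**Lemma 6.2 (semi-random model).** *Suppose $CR_0\le R\le c\rho$. With probability at least $1-n^{-4}$, whatever the adversary does, the network is $\varepsilon$-covering with $\varepsilon=C_1R_0\le cR$, and $(c,\delta)$-taut around every node. Here $\delta=1/k$ if $\rho\ge R\log^9n$, and $\delta=(\log n)^2/k$ otherwise.*

**Lemma 6.3 (deterministic model).** *Suppose $\varepsilon\le cR$ and $R\le c\rho$. The disc graph of an $\varepsilon$-dense configuration is $\varepsilon$-covering, and it is $(c,\delta)$-taut around every node with $\delta=(\varepsilon/R)^{2d/(d+1)}$.*

These three statements are proved in Sections VI-D to VI-I.

### B. Proof of Theorems 5.1, 5.3 and 5.4

Take $\rho=\sqrt d$. Proposition 6.1 and Lemma 6.3 give Theorem 5.4. With Lemma 6.2, the proposition gives Theorem 5.1 when $R\le\log^{-9}n$.

For larger $R$, note that $R_0\le1$ forces $\alpha\ge n^{-1/2}$. Hence
$$kR_0\ge\alpha^{1-2/d}n^{1-1/d}R^d\ge\sqrt n\,\log^{-9d}n.$$
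So $(\log n)^2/k\le CR_0$, and Theorem 5.1 follows again.

For Theorem 5.3, take $\rho$ as in Section IV-B. Every local map has error at most $C(\rho/k+R_0)\le\Delta$. So a virtual link between $a$ and $j$ has length between $d_{aj}$ and $d_{aj}+4\Delta$. In particular, virtual paths never underestimate distances.

Divide the segment from a node to an anchor into at most $C/\rho$ pieces of length at most $\rho/2$. Replace each division point by a node within $\varepsilon$ of it. The resulting virtual path is too long by at most $C(\Delta+\varepsilon)/\rho\le C/k$. The formula in the last step is exact for true distances, so its error is at most $C/k$. ∎

### C. Proof of Theorem 5.2

We construct two semi-random networks that have the same graph.

Split $V$ into sets $V'$ and $V''$ of size at least $\lfloor n/2\rfloor$. Draw independent uniform points $z_i$ and the coins. Let $\mathbf e$ be the first coordinate vector. Put $\eta=cR/k$ and $t_*=\eta/(64R)$, so that $\eta\le R$ and $t_*\le1/32$. For $0\le t\le t_*$, define
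$$X_j(t)=z_j-t\,\mathbf 1_{j\in V''}\,\mathbf e,\qquad Y_j(t)=X_j(t)+t\,\mathbf e.$$
However the times $t_j$ are chosen, the configuration $(X_j(t_j))$ has a valid core inside $V'$, and $(Y_j(t_j))$ has one inside $V''$.

**Choosing the times.** If $\xi_{ij}=1$, let $\phi_{ij}(s)$ be the first $t\in[s,t_*]$ at which $|X_i(s)-X_j(t)|$ or $|Y_i(s)-Y_j(t)|$ lies in $[R-\eta,R+\eta]$. Let $\phi_{ij}(s)=\infty$ if there is no such $t$, or if $\xi_{ij}=0$.

Freeze all anchors, and all nodes with $z_i\notin[1/8,7/8]^d$, at time $t_i=0$. Repeatedly choose a frozen $i$ and an unfrozen $j$ that minimize $\phi_{ij}(t_i)$. If the minimum is finite, freeze $j$ at that time and call $i$ its parent. Nodes that are never frozen get $t_j=t_*$. Freezing times are non-decreasing, and all positions stay in $\Omega$.

**The graphs agree.** Let $\xi_{ij}=1$. If $t_i=t_j$, the pair has the same distance in both configurations. If $t_i<t_j$, then $t_j\le\phi_{ij}(t_i)$. The two distances that define $\phi_{ij}(t_i)$ agree at $t=t_i$, and neither enters $[R-\eta,R+\eta]$ before $t_j$. So they end on the same side of $R$. Thus the edge set $\{ij:\xi_{ij}=1,\ d_{ij}\le R\}$ is the same for both configurations.

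**Most central nodes are never frozen.** Fix distinct nodes $i_0,\dots,i_m$, of which only $i_0$ may be an anchor. Put $s_0=0$ and $s_{l+1}=\phi_{i_li_{l+1}}(s_l)$.

At time $s_l$ the two relevant distances agree, and afterwards they change at speed at most 1. So $s_{l+1}-s_l\le b\eta$ requires that the new coin equal 1, and that the new point $z_{i_{l+1}}$ lie within $(1+b)\eta$ of a given sphere of radius $R$. The new coin and the new point are independent of the past. Conditionally on the past,
$$\mathbb E\,e^{-(s_{l+1}-s_l)/\eta}\le C\alpha\eta R^{d-1}\int_0^\infty e^{-b}(1+b)^d\,db\le\frac1{en},$$
provided the constant in $\eta$ is small.

At most $2n^m$ such sequences end at a given node $j$. So the probability that $j$ is frozen through a chain of $m$ parents is at most $2e^{t_*/\eta-m}$. Along such a chain, $|z_{i_0}-z_j|\le2Rm+2t_*$. If $z_j\in[1/4,3/4]^d$, this forces $m\ge1/(32R)$. The expected number of frozen nodes with $z_j\in[1/4,3/4]^d$ is therefore at most $4ne^{-1/(64R)}$.

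Since $R\le c$ and $n\ge R^{-d}$, the following holds with probability at least $2/3$. At least $cn$ of these central nodes are unfrozen, and at least $cn$ nodes have first coordinate below $1/8$. For a pair with one node of each kind, the squared distances in the two configurations differ by at least $t_*/8$.

So $cn^2$ distances differ by at least $c/k$. No single output then has $\mathrm{err}_1<c'/k$ for both configurations, if $c'$ is small. Hence one of the two adversaries succeeds with probability at least $1/3$. ∎

### D. Proof of Proposition 6.1

For $\rho\le\rho'\le2\rho$, the set $K_a(\rho')$ is convex and has diameter at most $4\rho$. It contains a ball of radius $\rho/(2\sqrt d)$, as one sees by shrinking $\Omega$ towards $x_a$. The key estimate is the following.

**Lemma 6.4 (bound on the stretch).** *For each $\kappa>0$, the following holds under the hypotheses of Proposition 6.1, with $c$ and $C$ now depending on $\kappa$. Let $K=K_a(\rho')$ with $\rho\le\rho'\le2\rho$. Let $y_i=x_i+u_i$ be defined on the nodes within $\varepsilon$ of $K$. Suppose that $|u_i|\le w$, and that $|y_i-y_j|\le R$ on edges. Then all nodes $i,j$ in $K$ satisfy*
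$$\langle u_i-u_j,x_i-x_j\rangle\le\rho\,\big(\kappa w+C(\delta\rho+\varepsilon)\big).$$

Take $\kappa=1/(48C_0)$, and use units in which $\rho=1$. We prove by induction that
$$|\widehat D^t_{ij}-D_{ij}|\le w_t\ \text{ on }V_t,\qquad V_t\supseteq\{i:D_{ai}\le s_t\},\tag{6}$$
up to the first index $t^*$ at which $w_{t^*}\le C(\delta+\varepsilon)$. This index is reached within the allotted rounds, because covering forces $\varepsilon\ge cn^{-1/d}$. For $t=0$, (6) follows from (3).

Let $t<t^*$. By (1), after a rigid motion the true configuration is within $C_0w_t$ of $\hat x$. So it lies in $\mathcal F_t$, and every $y\in\mathcal F_t$ is within $w=3C_0w_t$ of it.

Let $K=K_a(\sqrt{s_t-w_t})$. All nodes within $\varepsilon$ of $K$ belong to $V_t$. The set $V_{t+1}$ lies in $K$ and contains $\{i:D_{ai}\le s_{t+1}\}$.

The objective in (2) equals
$$|y_i-y_j|^2-|(y_i-y_j)-(\hat x_i-\hat x_j)|^2.$$
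We bound its maximum from below by taking $y=x$, and from above by Lemma 6.4. This gives
$$-4C_0^2w_t^2\le\widehat D^{t+1}_{ij}-D_{ij}\le\frac{w_t}8+C(\delta+\varepsilon)+36C_0^2w_t^2.$$
Both bounds are at most $w_t/2$ in absolute value, even if (2) is solved only to accuracy $w_t^2$. So the round is accepted and (6) holds at $t+1$.

Accepted rounds after $t^*$ change each entry by at most $\sum_{t\ge t^*}2w_t=4w_{t^*}$. They discard no node with $D_{ai}\le1$, since $s_t-2w_t\ge3$. Now (1) gives the stated error.

For the running time, contract the true configuration towards $x_a$ by the factor $1-w_t/8$. This shows that for $t<t^*$ the set $\mathcal F_t$ contains a ball of radius $cRw_t$. So the ellipsoid method solves (2) to the required accuracy in polynomial time. A round in which it fails is treated as having $\mathcal F_t=\emptyset$. ∎

### E. Proof of the bound on the stretch

We use units in which $R=1$, so that $\rho=L$. It suffices to treat small $\kappa$, and to prove the bound with $C\kappa$ in place of $\kappa$. Constants that depend on $\kappa$ are written $C_\kappa$.

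Each edge satisfies $\langle y_j-y_i,e_{ij}\rangle\le1$, that is,
$$\langle u_j-u_i,e_{ij}\rangle\le1-d_{ij}.\tag{7}$$
Following a segment in $K$ shows that nodes in $K$ satisfy
$$|u_i-u_j|\le3d_{ij}+2.\tag{8}$$

An *infinitesimal rigid motion* is an affine map $\Psi$ with skew-symmetric linear part. Subtracting $\Psi(x_i)$ from each $u_i$ does not affect (7). We use the following inequality, proved in Section VI-F.

**Lemma 6.5.** *Let $B$ be a ball of radius 10 and $U\in L^1(B;\mathbb R^d)$. Some infinitesimal rigid motion $\Psi$ satisfies*
$$\int_B|U-\Psi|\le C\int_B\int_{\mathbb S}\mathbf 1_{z+e\in B}\,|\langle U(z+e)-U(z),e\rangle|\,de\,dz.$$

**Step 1: extension to a field.** On each grid cube $Q$ at distance at least 1 from the complement of $K$, put $U(z)=u_{\pi z}+G_Q(z-x_{\pi z})$, where
$$G_Q=\Big(\int_Qu_{\pi z}(z-c_Q)^Tdz\Big)\Big(\int_Qx_{\pi z}(z-c_Q)^Tdz\Big)^{-1}.$$
The inverted matrix is close to a fixed multiple of the identity, since $|x_{\pi z}-z|\le c$. The map $u\mapsto U$ is linear and reproduces affine fields exactly. Also,
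$$|U(z)-u_{\pi z}|\le C\,|z-x_{\pi z}|\int_Q|u_{\pi z'}|\,dz'\qquad(z\in Q).\tag{9}$$

Hence $|U|\le Cw$. By (8), and (9) applied to $u$ minus a constant, $U$ has oscillation at most $C$ on balls of radius 15. Define the strain and its averages by
$$s(z,e)=\langle U(z+e)-U(z),e\rangle,\qquad P(z)=\int s(z,e)_+\,de,\qquad T(z)=\int|s(z,e)|\,de.$$
Then $P\le T\le C\min(1,w)$.

**Step 2: positive strain is a small part of total strain.** We claim that if $B(c_Q,20)\subset K$, then
$$\int_QP\le C\theta\int_{B(c_Q,10)}T+\frac C\theta\sum_{Q'\subset Q^+}\Gamma_{Q'}(\theta).\tag{10}$$

Let $Q^{++}\subset B(c_Q,5)$ be the union of the sets $(Q')^+$ over $Q'\subset Q^+$. If $|x_{\pi z}-z|>\theta$ somewhere on $Q^{++}$, then some $\Gamma_{Q'}$ equals 1 and (10) is trivial. Assume otherwise.

Take $\Psi$ from Lemma 6.5 on $B(c_Q,10)$. Put $v_i=u_i-\Psi(x_i)$ and $\|v\|=\int_{Q^{++}}|v_{\pi z}|\,dz$. By (9) applied to $v$, the fields $U-\Psi$ and $v\circ\pi$ differ by at most $C\theta\|v\|$ on $Q^{++}$. Since $\theta$ is small,
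$$\|v\|\le C\int_{B(c_Q,10)}T\le C.$$
The field $U$ has bounded oscillation and is at bounded $L^1$ distance from the affine map $\Psi$. So $U-\Psi$ is bounded pointwise, and $|v_{\pi z}|\le C$ on $Q^{++}$.

Dividing $v$ by a constant at least 1 preserves (7), so we may assume $|v_{\pi z}|\le1$ there. It now suffices to prove, for each $\nu$, that
$$\int_Q\!\int\langle v_{\pi(z+e)}-v_{\pi z},e\rangle_+\,d\sigma_\nu(e)\,dz\le C\theta\|v\|+\frac1\theta\sum_{Q'\subset Q^+}\int_0^1(\beta_{Q',\nu}+\beta_{Q',-\nu})\,d\tau.\tag{11}$$
Indeed, averaging (11) over $\nu$ gives (10).

Define real numbers $g_i$ and $f_i$ by
$$g_i=\langle v_i,\nu\rangle+2\theta|v_i|,\qquad f_i+\theta|f_i|=\langle v_i,\nu\rangle-2\theta|v_i|.$$
Both are within $C\theta|v_i|$ of $\langle v_i,\nu\rangle$, and both lie in $[-2,2]$. So the left side of (11) is at most
$$C\theta\|v\|+\int_{-2}^2m(t)\,dt,\qquad m(t)=\int_Q\sigma_\nu\{e:g_{\pi z}\le t<f_{\pi(z+e)}\}\,dz.$$

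Suppose that $(i,j)$ is an edge with $|e_{ij}-\nu|\le2\theta$ and $g_i\le t<f_j$. Then (7) gives
$$1-d_{ij}\ge f_j+\theta|f_j|-g_i>\theta|t|.$$
So no $(\theta|t|,\nu)$-edge leads from $\{g\le t\}$ to $\{f>t\}$. We use this in two ways.

- For $t<0$, the sets $S=\{g\le t\}\cap\pi(Q)$ and $W=\{f\le t\}\cap\pi(Q^+)$ form a closed pair. Hence $m(t)\le\theta(|\widetilde S|+|\widetilde W|)+\beta_{Q,\nu}(\theta|t|)$.
- For $t>0$, split $m(t)$ according to the cube $Q'$ that contains $z+e$, and reverse the direction. The sets $S=\{f>t\}\cap\pi(Q')$ and $W=\{g>t\}\cap\pi((Q')^+)$ form a $(\theta t,-\nu)$-closed pair. So $Q'$ contributes at most $\theta(|\widetilde S|+|\widetilde W|)+\beta_{Q',-\nu}(\theta t)$.

In both cases the volumes integrate over $t$ to at most $C\int_{Q^{++}}(|f_{\pi z}|+|g_{\pi z}|)\,dz\le C\|v\|$. This proves (11).

**Step 3: typical pairs in a ball.** Let $B$ be a ball of radius $r\ge100$ whose concentric dilate $5B$ lies in $K$. Let $\Sigma$ be the sum of $\Gamma_Q(\theta)$ over $Q\subset4B$. By (5) and Hölder's inequality,
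$$\Sigma\le C\theta^{-A}\delta\,r^{d-1}\sqrt{rL}.$$

Let $0\le p\le1$ be a $(1/r)$-Lipschitz function that equals 1 on $2B$ and vanishes outside $3B$. We have $T=2P-\int s\,de$, and
$$\Big|\iint p(z)s(z,e)\,de\,dz\Big|=\Big|\iint\big(p(z-e)-p(z)\big)\langle U(z),e\rangle\,de\,dz\Big|\le Cr^{d-1}w.$$
Therefore $\int pT\le2\int pP+Cr^{d-1}w$.

Now multiply (10) by $\sup_Qp$ and sum over $Q$. Since $\sup_Qp\le p+11/r$ on $B(c_Q,10)$, and $T\le Cw$, we get
$$\int pP\le C\theta\int pT+C\theta r^{d-1}w+C\Sigma/\theta.$$
As $\theta$ is small, the last two inequalities combine to give
$$\int_{2B}P\le C\theta r^{d-1}w+C\Sigma/\theta,\qquad\int_{2B}T\le Cr^{d-1}w+C\Sigma/\theta.\tag{12}$$

For $z$ and $z'=z+\ell e$ in $B$, split the segment between them into $\lfloor\ell\rfloor$ unit steps and one shorter step. Fix $(\ell,e)$ and integrate $\langle U(z')-U(z),e\rangle_+$ over $z$. The unit steps contribute at most $\ell\int_Bs(z,e)_+\,dz$.

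The term for the short step is unchanged when an infinitesimal rigid motion is subtracted from $U$. So Lemma 6.5, applied around each grid cube, bounds its contribution by $C\int_{2B}T$. Integrating against $\ell^d\,d\ell\,de$ and using (12), we obtain
$$\frac1{r^{2d+1}}\int_B\!\int_B\langle U(z')-U(z),z'-z\rangle_+\,dz\,dz'\le C\Big(\theta w+\frac wr+\theta^{-A-1}\delta\sqrt{rL}\Big).\tag{13}$$

**Step 4: a chain of balls towards a node.** Let $B(o,L/(2\sqrt d))\subset K$. Put
$$z_0=(1-\kappa)\frac{x_i+x_j}2+\kappa o,\qquad \mathbf n=\frac{x_i-z_0}L,\qquad b=\frac\kappa{60\sqrt d},$$
$$z_l=x_i+(1-b)^l(z_0-x_i),\qquad r_l=b(1-b)^lL.$$
Then $|\mathbf n|\le4$ and $z_{l+1}-z_l=r_l\mathbf n$. By convexity, $B(z_l,30r_l)\subset K$.

Let $M\ge100$ be a large constant depending on $\kappa$, and let $N$ be the last index with $r_N\ge M$. It exists because $L\ge1/c$. Put
$$\kappa_l=\kappa\,(1+\min(l,N-l))^{-2},\qquad B_l=B(z_l,\kappa_lr_l).$$
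Let $\bar U_l$ be the mean of $U$ on $B_l$.

For $z\in B_l$ and $z'\in B_{l+1}$, we have $|(z'-z)/r_l-\mathbf n|\le C\kappa_l$. Apply (13) to $B(z_l,5r_l)$, which contains both balls, with $\theta\asymp\kappa_l^{2d+1}$. This gives
$$\langle\bar U_{l+1}-\bar U_l,\mathbf n\rangle\le C\kappa_lw+C\kappa_l^{-2d}\frac w{r_l}+\kappa_l^{-C}\delta\sqrt{r_lL}.$$

We have $\sum_l\kappa_l\le4\kappa$. The radii form a geometric sequence, while $1/\kappa_l$ grows only polynomially from either end of the chain. Summing over $l$ gives
$$\langle\bar U_N-\bar U_0,\mathbf n\rangle\le C\kappa w+C_\kappa w/M+C_\kappa\delta L.\tag{14}$$

**Step 5: reaching the node.** Let $\Lambda=r_N/b$, so that $x_i-z_N=\Lambda\mathbf n$ and $M/b\le\Lambda\le2M/b$. Fix $z\in B_N$ and put $i'=\pi z$. Then $|x_{i'}-z_N|\le r_N$, so $(x_i-x_{i'})/\Lambda$ is within $\kappa$ of $\mathbf n$.

Let $q\ge1$ be the least integer with $\ell:=q(1-2\varepsilon)\ge d_{ii'}/2$. Choose a point $p$ at distance $\ell$ from both $x_i$ and $x_{i'}$. It lies within $\sqrt{d_{ii'}+1}\le C\sqrt\Lambda$ of their midpoint. Since $K$ contains the ball of radius $15r_N$ about $(x_i+z_N)/2$, we have $p\in K$ when $M$ is large.

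Follow the two segments through $p$, with $q$ steps on each. The middle node $l$ of this walk has $|x_l-p|\le\varepsilon$ and $|y_i-y_l|\le q$. Hence
$$\langle u_i-u_l,x_i-p\rangle\le q\ell-\ell^2+\varepsilon\ell\le3q^2\varepsilon.$$
The same holds with $i'$ in place of $i$. Adding the two inequalities gives
$$\langle u_i-u_{i'},x_i-x_{i'}\rangle\le C\Lambda^2\varepsilon+Cw\sqrt\Lambda.$$

By (9), $|U(z)-u_{i'}|\le C\kappa w$ if $c\le\kappa$. Divide by $\Lambda$ and average over $z\in B_N$ to get
$$\langle u_i-\bar U_N,\mathbf n\rangle\le C\kappa w+Cw/\sqrt\Lambda+C\Lambda\varepsilon.$$
Add (14) and fix $M$ large. This yields
$$\langle u_i-\bar U_0,x_i-z_0\rangle\le L\big(C\kappa w+C_\kappa(\delta L+\varepsilon)\big).$$

The same bound holds for $j$, with the same ball $B_0$. Up to errors of size $C\kappa L$, the vectors $x_i-z_0$ and $x_j-z_0$ equal $\pm(x_i-x_j)/2$. Adding the two bounds proves Lemma 6.4. ∎

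### F. Proof of Lemma 6.5

Centre $B$ at the origin. Write $\|U\|_t$ for the $L^1$ norm on $B(0,t)$, and $\mathcal E(U)$ for the double integral in the lemma.

**Extension.** If $|z|\ge2$ and $\langle e,z\rangle\le-|z|/2$, then $|z+e|\le|z|-1/4$. Integrating over this cap of directions,
$$|U(z)|\le C\int|\langle U(z),e\rangle|\,de\le C\int\big(|U(z+e)|+|s(z,e)|\big)\,de.$$
Finitely many iterations give
$$\|U\|_{10}\le C\|U\|_3+C\mathcal E(U).\tag{15}$$

**Compactness.** Let $\mathcal TU(z)=d\int e\,\langle U(z+e),e\rangle\,de$. Since $d\int ee^Tde$ is the identity matrix, $\|U-\mathcal TU\|_9\le C\mathcal E(U)$. Hence $\|U-\mathcal T^2U\|_3\le C\mathcal E(U)$.

For $d\ge2$, the sum of two independent uniform unit vectors has a density. So $\mathcal T^2$ is convolution with an integrable, compactly supported kernel. It is therefore compact from $L^1(B)$ to $L^1(B(0,3))$.

**The equality case.** Suppose $\mathcal E(U)=0$. We show that $U$ is an infinitesimal rigid motion. By (15), it suffices to show this on $B(0,3)$. By mollification, we may assume that $U$ is smooth, with $s=0$ for all unit pairs in $B(0,9)$.

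Fix $z\in B(0,8)$. Let $J$ be the Jacobian of $U$ at $z$, and put $q(e)=\langle Je,e\rangle$. Differentiate the identity $\langle U(z')-U(z'-e),e\rangle=0$ tangentially in $e$, at $z'=z+e$. Together with $s(z,e)=0$, this gives
$$U(z+e)-U(z)=-J^Te+q(e)e.$$

Let $e,e'$ be unit vectors with $|e-e'|=1$. The condition $s=0$ for the pair $z+e$, $z+e'$ now reads $2q(e-e')=q(e)+q(e')$. Replacing $e'$ by $e-e'$ gives $2q(e')=q(e)+q(e-e')$. So these three values of $q$ are equal.

A quadratic form on a plane is determined by its values in three directions. Thus $q$ is constant on every great circle, and $J+J^T=2a(z)I$ for a scalar $a(z)$.

The condition $s=0$ now says that $\int_0^1a(z+te)\,dt=0$. Differentiating along $e$ gives $a(z+e)=a(z)$. Any two nearby points are at unit distance from a common point. So $a$ is constant on $B(0,5)$, and hence zero there. The Jacobian is therefore skew-symmetric, and $U$ is an infinitesimal rigid motion.

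**Conclusion.** Suppose the lemma fails. Then there are fields $U_m$ with $\|U_m\|_{10}=1$ and $\mathcal E(U_m)\to0$, each at distance 1 from the infinitesimal rigid motions. By compactness, a subsequence is Cauchy on $B(0,3)$. By (15), it is Cauchy on $B$. Its limit has $\mathcal E=0$, which contradicts the equality case. ∎

### G. A matrix bound on the defect

This reduction serves both models. We keep $R=1$.

Call $Q^+$ *balanced* if its cubes are divided into subcubes of side $\gamma$ with the following property. The map $\pi$ sends each subcube to nodes inside it, and each of those nodes receives volume $(1\pm2\gamma)/\lambda$ of the subcube. The parameters $\gamma$ and $\lambda$ are chosen separately for each model. Let $\mu$ give mass $1/\lambda$ to each of these nodes.

Fix a smooth probability density $\psi$ supported in $B(0,1/8)$. For $0<\tau\le\theta$, let
$$\varphi_\tau=\sigma_\nu*\psi_\tau,\qquad\psi_\tau(z)=\tau^{-d}\psi(z/\tau+\nu/2).$$
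Put $\varphi_0=\sigma_\nu$. The density $\varphi_\tau$ is at most $C\theta^{1-d}/\tau$. It is supported on vectors with length in $[1-\tau,1]$ and direction within $2\theta$ of $\nu$.

By Appendix C, for $0\le\tau\le\tau'\le\theta$,
$$|\hat\varphi_\tau(\omega)-\hat\varphi_{\tau'}(\omega)|\le\theta^{-C}(1+|\omega|)^{-\frac{d-1}2}\min\big(\tau'|\omega|,\ (1+\tau|\omega|)^{-2d}\big)\le\theta^{-C}\sqrt{\tau'}.\tag{16}$$

Let $\eta=\theta^{C_2}$, with $C_2$ so large that the terms $\theta^{-C}\sqrt\eta$ arising in (16) and (19) are at most $\theta^2$. We may assume $\gamma\le\theta^{C_3}$, with $C_3$ as large as we wish. Indeed, in both models $\delta$ is at least a fixed power of $\gamma$. So for the remaining values of $\theta$, (5) follows from $\Gamma_Q\le1$ once $A$ is large.

For a kernel $J$ between spaces with finite measures $m$ and $m'$, define
$$\mathcal D_t(J;m,m')=\sup_{0\le f,g\le1}\Big\{\iint fJg\,dm\,dm'-t\int f\,dm-t\int g\,dm'\Big\}.$$
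Then $\mathcal D_{t+t'}(J+J')\le\mathcal D_t(J)+\mathcal D_{t'}(J')$. Also $\mathcal D_t(J)=0$ if the $L^2$ operator norm of $J$ is at most $2t$.

For $\tau\le\eta$, $i\in\pi(Q)$ and $j\in\pi(Q^+\setminus Q)$, put
$$H_{ij}=\alpha^{-1}\xi_{ij}\,\varphi_\tau(x_j-x_i),\qquad\bar H_{ij}=\varphi_\eta(x_j-x_i).$$
These matrices act by integration against $\mu$. In the deterministic model, $\alpha=\xi_{ij}=1$. We claim that if $Q^+$ is balanced, then
$$\beta_{Q,\nu}(\tau)\le\big\|(1-H\mathbf 1-2\theta^2)_+\big\|_{L^1(\mu)}+\mathcal D_{8\theta^2}(H-\bar H;\mu,\mu).\tag{17}$$

Let $(S,W)$ be closed. By (16), replacing $\sigma_\nu$ with $\varphi_\eta$ in the integral in (4) costs at most $\theta^2(|\widetilde S||\widetilde W|)^{1/2}$. Replacing points by their nodes, and volumes by $\mu$, costs at most $C\gamma\eta^{-d-1}|\widetilde S|$. So the integral is at most
$$\langle\mathbf 1_S,1-\bar H\mathbf 1_W\rangle_\mu+C\theta^2(|\widetilde S|+|\widetilde W|).$$

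The matrix $H$ is supported on $(\tau,\nu)$-edges, so $H\mathbf 1_W=H\mathbf 1$ on $S$. Thus, on $S$,
$$1-\bar H\mathbf 1_W=(1-H\mathbf 1)+(H-\bar H)\mathbf 1_W.$$
Since $C\theta^2\le\theta$, (17) follows.

### H. Proof of Lemma 6.2 (Semi-Random Model)

**Covering.** In the original units, divide $\Omega$ into at most $n$ cells of diameter at most $\varepsilon=C_1R_0$ and volume at least $c\varepsilon^d$. Fix a cell and nodes $i,j$. The probability that the cell contains no core node $l\ne i,j$ with $\xi_{il}=\xi_{jl}=1$ is at most $e^{-c\alpha^2n\varepsilon^d}\le n^{-8}$. This event does not involve the positions of $i$ and $j$. So a union bound gives covering against every adversary.

**A sampling inequality.** For tautness we need the following.

**Lemma 6.6.** *Let $\lambda\hat m$ be the counting measure of a Poisson process with intensity $\lambda m$. Suppose that $|J|\le\lambda\zeta$ with $\zeta\le1$, and that $\int|J(\cdot,y)|\,dm\le2$ for all $y$. Let $\|m'\|$ be the total mass of $m'$. Then, for $0<t\le1$,*
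$$\mathbb E\,\mathcal D_{2t}(J;\hat m,m')\le\mathcal D_t(J;m,m')+C\|m'\|\,e^{-ct^2/\zeta}.$$

*Proof.* Optimizing over $f$ gives
$$\mathcal D_{2t}(J;\hat m,m')\le\mathcal D_t(J;m,m')+\sup_g\Big\{\int(Jg-t)_+\,d(\hat m-m)-t\int g\,dm'\Big\}.$$
By Jensen's inequality, the expected supremum does not decrease if $m$ is replaced by an independent copy of $\hat m$. The difference of the two copies has the law of $\lambda^{-1}\sum_i\epsilon_i\delta_{X_i}$. Here $(X_i)$ is Poisson with intensity $2\lambda m$, and the $\epsilon_i$ are independent uniform signs.

By Appendix A, we may then replace $(Jg-t)_+$ by $Jg$. The resulting supremum equals
$$\int(Z(y)-t)_+\,dm'(y),\qquad Z(y)=\lambda^{-1}\sum_i\epsilon_iJ(X_i,y).$$
The variable $Z(y)$ is a centred Poisson sum with jumps at most $\zeta$ and variance at most $4\zeta$. By Appendix B, $\mathbb E(Z(y)-t)_+\le Ce^{-ct^2/\zeta}$. ∎

**The map $\pi$.** Extend the core to an infinite independent sequence with coins, and keep a $\mathrm{Poisson}(n/4)$ number of initial terms. Except with probability $e^{-cn}$, all the retained points are core nodes. In units with $R=1$, they form a Poisson process of intensity $\lambda=k/(4\alpha)$.

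Divide the grid cubes into subcubes of side $\gamma\asymp k^{-1/(4d)}$. Call a grid cube in $\Omega$ *regular* if each of its subcubes contains $(1\pm\gamma)\lambda\gamma^d$ Poisson points. By the Chernoff bound, this fails with probability at most $Ce^{-c\sqrt k}$.

In a regular cube, let $\pi$ share each subcube equally among its Poisson points. Elsewhere, let $\pi z$ be the nearest node. Then $|x_{\pi z}-z|\le c$ everywhere, and $Q^+$ is balanced if all its cubes are regular.

**One cube.** Let $\tau\le\eta$ and $\zeta=C\theta^{1-d}/(k\tau)$. Let $\mathrm{Reg}$ be the event that all cubes of $Q^+$ are regular. We show that
$$\mathbb E\big[\beta_{Q,\nu}(\tau)\mathbf 1_{\rm Reg}\big]\le Ce^{-c\theta^4/\zeta}.\tag{18}$$
We may assume $\zeta\le\theta^4$. We bound the expectation of the right side of (17), with rows indexed by all Poisson points in $Q$ and columns by all those in $Q^+\setminus Q$. These two sets of points are independent.

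Given $x_i$, the value $H\mathbf 1(i)$ is a Poisson sum with mean 1. Its jumps and its variance are at most $\zeta$. So Appendix B bounds the first term of (17) as required.

For the second term, condition on the columns. Each row point, marked with its coins, belongs to a Poisson process with intensity $\lambda m$. Here $m$ is the product of Lebesgue measure on $Q$ and the law of the coins. Up to an error of the form (18), Lemma 6.6 reduces the second term to $\mathcal D_{4\theta^2}(J_0+J_1;m,\mu)$, where
$$J_0=(\varphi_\tau-\varphi_\eta)(x_j-z),\qquad J_1=(\xi_j/\alpha-1)\,\varphi_\tau(x_j-z).$$

The columns of $J_1$ are orthogonal in $L^2(m)$, and each has squared norm at most $\lambda\zeta$. So $J_1$ has operator norm at most $\sqrt\zeta\le\theta^2$, and $\mathcal D_{2\theta^2}(J_1)=0$.

The kernel $J_0$ does not involve the coins. Apply Lemma 6.6 again, now to the column points. This reduces $\mathcal D_{2\theta^2}(J_0;m,\mu)$ to $\mathcal D_{\theta^2}(J_0)$ with Lebesgue measure on both sides, which vanishes by (16). This proves (18).

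Since $\beta_{Q,\nu}$ is non-increasing, the left side of (18) is at most $Ce^{-\theta^Ck\tau}$ for all $\tau\le1$.

Let $\Gamma_Q^*$ be the defect computed from the edges with $\xi_{ij}=1$ when $\mathrm{Reg}$ holds, and let $\Gamma_Q^*=1$ otherwise. Then $\Gamma_Q\le\Gamma_Q^*$ for every adversary. The argument above used only those edges. Since $0\le\beta\le1$, Minkowski's inequality gives, for all $p\ge1$,
$$\|\Gamma_Q^*\|_p\le C\int_0^1e^{-\theta^Ck\tau/p}\,d\tau+Ce^{-c\sqrt k/p}\le p^2\theta^{-C}/k.$$

**All cubes.** Take $p=\lceil10\log n\rceil$. By Markov's inequality, $\Gamma_Q^*\le\theta^{-C}(\log n)^2/k$ except with probability $n^{-10}$. This gives (5) with $\delta=(\log n)^2/k$.

Now suppose $L\ge\log^9n$. The variable $\Gamma_Q^*$ depends only on the Poisson points in $Q^+$ and their mutual coins. So the cubes in a fixed ball of radius $3L$ split into boundedly many independent families. By Appendix B,
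$$\Big\|\sum_Q(\Gamma_Q^*)^{2d}\Big\|_p\le C\big(L^d+p^{4d+1/2}L^{d/2}\big)(\theta^{-C}/k)^{2d}\le CL^d(\theta^{-C}/k)^{2d}.$$
Markov's inequality gives (5) for this ball with $\delta=1/k$, except with probability $n^{-10}$.

Every set $K_a(2\rho)$ lies in such a ball centred at a grid point. There are at most $Cn$ grid cubes and $C\log n$ relevant values of $\theta$. A union bound finishes the proof. ∎

### I. Proof of Lemma 6.3 (Deterministic Model)

Covering is immediate. Take $R=1$, and divide the grid cubes into subcubes of side $\gamma\in[4\varepsilon,8\varepsilon]$. Let $\pi$ map each subcube contained in $\Omega$ to a node within $\varepsilon$ of its centre. Elsewhere, use the nearest node.

Every $Q^+\subset\Omega$ is then balanced with $\lambda=\gamma^{-d}$, and its chosen nodes are $\gamma/2$-separated. Note that $\delta\asymp\gamma^{2d/(d+1)}$. Write $H_\tau$ for the matrix $\varphi_\tau(x_j-x_i)$.

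**An operator bound.** For $\Lambda\ge1/\gamma$ and any function $f$ on the chosen nodes,
$$\int_{|\omega|\le\Lambda}|\widehat{f\mu}(\omega)|^2\,d\omega\le C(\Lambda\gamma)^d\,\|f\|_{L^2(\mu)}^2.$$
To see this, convolve $f\mu$ with the uniform density on a ball of radius $1/(4\Lambda)$, and apply Plancherel's theorem. The balls around the nodes are disjoint, and the Fourier transform of that density is at least $1/2$ for $|\omega|\le\Lambda$.

Now write $\langle f,(H_\tau-H_{\tau'})g\rangle_\mu$ as a Fourier integral, where $0<\tau\le\tau'\le\eta$ and $f,g$ have unit norm. We use (16) and the Cauchy–Schwarz inequality. The frequencies $|\omega|\le1/\gamma$ contribute at most $\theta^{-C}\sqrt{\tau'}$. A dyadic shell $|\omega|\asymp\Lambda\ge1/\gamma$ contributes at most
$$\theta^{-C}\gamma^d\Lambda^{(d+1)/2}(1+\tau\Lambda)^{-2d}.$$
Summing over the shells gives
$$\|H_\tau-H_{\tau'}\|\le\theta^{-C}\Big(\sqrt{\tau'}+(\delta/\tau)^{(d+1)/2}\Big).\tag{19}$$

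Put $\tau_0=\theta^{-C}\delta$ with $C$ large. Then $\tau_0\le\eta$, and the second term of (17) vanishes for $\tau_0\le\tau\le\eta$.

**Row sums.** For $\tau\ge\gamma$, the value $H_\tau\mathbf 1(i)$ is a Riemann sum for $\int\varphi_\tau=1$, with error at most $C\gamma/\tau$. Let $\eta'=C\gamma/\theta^2\le\eta$. Then $|H_\tau\mathbf 1-1|\le\theta^2$ for $\eta'\le\tau\le\eta$, so the first term of (17) vanishes in that range.

For $\tau\le\eta'$, the first term of (17) is at most
$$\theta^{-2}\,\|(H_\tau-H_{\eta'})\mathbf 1\|_{L^2(\mu)}^2\le\theta^{-C}\big(\eta'+(\delta/\tau)^{d+1}\big).$$

Thus $\beta_{Q,\nu}(\tau)$ obeys this bound for $\tau_0\le\tau\le\eta'$, and it vanishes for $\tau\ge\max(\tau_0,\eta')$. Integrating over $\tau$ gives
$$\Gamma_Q(\theta)\le\tau_0+\theta^{-C}(\gamma^2+\delta)\le\theta^{-C}\delta.$$
This proves (5). ∎

## VII. Conclusion

When deployment and detection may be inhomogeneous, the minimax error of localization from connectivity in sparse connected networks is of order $1/k$, the inverse of the guaranteed average degree. It is attained in polynomial time, and also by a distributed algorithm with $d+1$ anchors. The same method improves on the worst-case guarantee for shortest paths in every dimension $d\ge2$.

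Three questions remain open. For $k>1/R_0$, our upper and lower bounds differ by the additive term $R_0$. In the deterministic model, we know only that the best exponent lies between $2d/(d+1)$ and 2. Finally, our lower bound uses the adversary's control of positions, and we do not know whether control of edges alone forces the same error. We also note that the constants are not explicit, because Lemma 6.5 is proved by compactness.

## Appendix

### A. Contraction inequality

Let $\phi$ be 1-Lipschitz, let $a_1,\dots,a_m$ and $b$ be bounded real functions on a set, and let $\epsilon_1,\dots,\epsilon_m$ be independent uniform signs. Then [20]
$$\mathbb E\sup_g\Big\{\sum_i\epsilon_i\phi(a_i(g))+b(g)\Big\}\le\mathbb E\sup_g\Big\{\sum_i\epsilon_ia_i(g)+b(g)\Big\}.$$

### B. Concentration inequalities

Let $Z=\sum_if(X_i)$ be a sum over a Poisson process with finite intensity measure, with $|f|\le\zeta$ and variance at most $v$. Bernstein's inequality states that
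$$\mathbb P(|Z-\mathbb EZ|>s)\le2\exp\big(-s^2/(2v+\zeta s)\big).$$

For independent $Y_1,\dots,Y_m$ and $p\ge2$, symmetrization and Khintchine's inequality give
$$\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|_p\le C\sqrt{pm}\,\max_i\|Y_i\|_p.$$

### C. Fourier decay on the sphere

We use the convention $\hat m(\omega)=\int e^{-i\langle\omega,z\rangle}\,dm(z)$. If $m$ has a smooth density $f$ on $\mathbb S$, stationary phase [21, Chapter VIII] gives
$$|\hat m(\omega)|\le C\,\|f\|_{C^q}\,(1+|\omega|)^{-(d-1)/2},$$
where $q$ depends only on $d$. For $m=\sigma_\nu$, the norm $\|f\|_{C^q}$ is at most $\theta^{-C}$.
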